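\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\FG}{FG}
\DeclareMathOperator{\LS}{LS}
\DeclareMathOperator{\BE}{BE}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Regret}{Regret}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
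\newcommand{\cO}{\mathcal{O}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\VA}{\texttt{FGTS-VA}}
\newcommand{\PR}{\texttt{FGTS-P}}
\allowdisplaybreaks

\title{Tight Variance-Dependent Regret of\\ Cumulative Feel-Good Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feel-Good Thompson sampling (FGTS) in its original form rewards a model for its optimism on all past contexts. \citet{li2025} found that the known analysis of this cumulative bonus gives no variance-dependent bound, and built their algorithm \VA{} on a different bonus. We determine how the regret of the cumulative bonus depends on the noise. For $d$-dimensional linear classes, in the low-noise regime, its worst-case regret over $T$ rounds is $\tilde\Theta(d\sigma^{2/3}\sqrt T)$ at constant noise level $\sigma$, and $\tilde\Theta(d(\Lambda T)^{1/4})$ at total variance $\Lambda$. These rates improve on the known $\tilde\cO(d\sqrt T)$, but are polynomially worse than the optimal $d\sigma\sqrt T$ and $d\sqrt\Lambda$. Both follow from one formula that covers general finite classes and heterogeneous noise. The lower bound holds for every schedule of likelihood and bonus weights. The loss arises because the bonus revives models that the data have refuted. If such models are deleted, the regret becomes $\tilde\cO(\sqrt{K\Lambda\log|\cF|}+D\log|\cF|)$, where $\cF$ is the class, $K$ is its rank within one context, and $D$ is its generalized decoupling coefficient. Each variance is needed only after acting. In contrast, we show that \VA{} pays $\tilde\Omega(\sqrt{D\Lambda\log|\cF|})$ even with two actions.
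\end{abstract}

\section{Introduction}

A contextual bandit with little noise should be easy to learn. Variance-dependent regret bounds make this precise by replacing the horizon $T$ with the total variance $\Lambda=\sum_{t=1}^T\sigma_t^2$. For linear rewards in dimension $d$, algorithms based on upper confidence bounds (UCB) attain the nearly optimal regret $\tilde\cO(d\sqrt\Lambda+d)$ \citep{zhou2022,zhao2023}.

Thompson sampling \citep{thompson1933} explores by acting greedily for a model drawn from a posterior. \textbf{Feel-Good Thompson sampling (FGTS)} \citep{zhang2022} adds a bonus for optimistic models to the log-posterior, and has worst-case regret $\tilde\cO(d\sqrt T)$. \citet{li2025} distinguish two forms of the bonus. The original form, \emph{Type A}, sums a model's predicted optimal rewards over all past contexts. \emph{Type B} uses only the current context. Their algorithm \VA{} is of Type B and matches the variance-dependent rate of UCB. In their Section 6.1 they explain why the existing analysis of Type A retains a polynomial dependence on $T$, even when its parameters vary across rounds. That discussion concerns a proof technique, and leaves the behavior of the algorithm undetermined. We therefore ask:
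\begin{quote}
\it Does the cumulative feel-good bonus itself prevent variance-aware regret, and what is its true dependence on the noise?
\end{quote}

We show that the obstacle is real, but smaller than the existing analysis suggests, and that it can be removed. Table~\ref{tab:main} compares the bounds. Our contributions are as follows.
\begin{itemize}[leftmargin=0.6cm]
\item[1.] We introduce the \textbf{effective horizon} $V$ of a sequence of noise levels, and prove that Type A with inverse-variance weights has regret $\tilde\cO(\sqrt{V\log|\cF|})$ plus lower-order terms. For linear classes the leading term is $d\sigma^{2/3}\sqrt T$ at constant noise level $\sigma$, and is always at most $d(\Lambda T)^{1/4}$. To our knowledge this is the first variance-dependent bound for Type A.
\item[2.] We prove a \textbf{matching lower bound} for small noise. It is tight up to a factor $\log^{3/2}T$, simultaneously in the noise levels, the horizon, the number of actions, the decoupling coefficient and $\log|\cF|$. It holds for arbitrary sequences of nonnegative weights, even if they are chosen with knowledge of all noise levels. In particular, total variance $\Lambda=1$ can cost $\tilde\Omega(T^{1/4})$ regret.
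\item[3.] We propose \PR, a \textbf{pruned} version of Type A that permanently deletes refuted models. Its leading term depends on the rank $K$ within a single context, where that of \VA{} depends on the generalized decoupling coefficient $D$. We show that \VA{} cannot achieve this with any bonus schedule. \PR{} also does not need $\sigma_t$ before acting, which answers a question in the conclusion of \citet{li2025}.
\end{itemize}

\noindent\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$ and $y^+=\max\{y,0\}$. Logarithms are natural unless a base is shown. The symbols $\lesssim$, $\gtrsim$ and $\cO$ hide absolute constants, and a tilde also hides logarithmic factors. The letters $c,C$ denote positive absolute constants.

\begin{table}[ht]
\centering\small
\caption{Leading regret terms, up to logarithmic factors. Here $L=\log(|\cF|T)$, $A$ is the number of actions, $K\le A$ is the rank, and $D$ is the generalized decoupling coefficient. \texttt{VarCB} measures $\Lambda$ by variances of bounded noise; the other rows use subgaussian norms.}\label{tab:main}
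\begin{tabular}{lcccc}
\toprule
Algorithm & General class & Linear, $\sigma_t\equiv\sigma$ & Linear, given $\Lambda$ & Uses $\sigma_t$\\
\midrule
\texttt{VarCB} \citep{jia2024} & $\sqrt{A\Lambda L}$ & $\sigma\sqrt{AdT}$ & $\sqrt{Ad\Lambda}$ & before acting\\
\VA{} \citep{li2025} & $\sqrt{D\Lambda L}$ & $d\sigma\sqrt T$ & $d\sqrt\Lambda$ & before acting\\
Type A \citep{zhang2022} & $\sqrt{KTL}$ & $d\sqrt T$ & $d\sqrt T$ & never\\
\midrule
Type A (this work, tight) & $\sqrt{VL}$ & $d\sigma^{2/3}\sqrt T$ & $d(\Lambda T)^{1/4}$ & after acting\\
\PR{} (this work) & $\sqrt{K\Lambda L}$ & $d\sigma\sqrt T$ & $d\sqrt\Lambda$ & after acting\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\noindent\textbf{Variance-aware algorithms.}
For general classes, the known bounds involve the eluder dimension $d_{\rm elu}$ of \citet{russo2013}. With known variance, \citet{pacchiano2024} obtained $\tilde\cO(\sqrt{d_{\rm elu}\Lambda\log|\cF|}+d_{\rm elu}\log|\cF|)$. \citet{jia2024} replaced $d_{\rm elu}$ in the first term by the number of actions, by combining confidence sets, forced exploration and inverse gap weighting. They need $\sigma_t$ at the start of the round, and treat disclosure at the end of the round only for $\sigma_t\in\{0,1\}$. We follow their idea of charging small errors to a per-context quantity and large errors to an eluder-type quantity. A $T^{1/4}$ rate also appears in the work of \citet{wei2020} on loss predictors. There it is a minimax rate, whereas ours is the cost of one algorithm on problems that others solve faster.

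\noindent\textbf{Feel-Good Thompson sampling.}
Type A is due to \citet{zhang2022}, and Type B to \citet{dann2021}. We use Zhang's log-partition potential. He also restricted the posterior to nested sets, in order to keep predictions bounded. \citet{neu2024} obtained small-loss bounds by combining the Type A posterior with information-directed sampling. \citet{li2026} proved high-probability $\sqrt T$ bounds for both types and left the variance-dependent setting open. Our hard instance contains two known examples: Zhang's example of insufficient exploration, and the example in which optimism wastes a trial on each new context \citep[Section 4.4]{foster2023}. The repeated revival of refuted models, which produces the new exponents, appears in neither.

\noindent\textbf{Variance-aware Thompson sampling.}
Without a feel-good term, \citet{xu2023} proved $\tilde\cO(d^{3/2}\sqrt\Lambda+d^{3/2})$ regret for linear bandits, and \citet{perneczky2026} studied generalized linear bandits. \citet{zhu2026} proved a Bayesian bound with leading term $\tilde\cO(d\sigma\sqrt T)$ in the linear-Gaussian model.

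\section{Preliminaries}

\subsection{Contextual Bandits}

Let $T\ge3$. Let $\cF$ be a finite class of functions from context-action pairs to $[0,1]$ that contains the true reward function $f_*$, and put $L=\log(|\cF|T)$. Each context $x$ specifies its own action set, and $a_f(x)$ is a fixed maximizer of $f(x,\cdot)$ on that set. In round $t$ the environment chooses $x_t$, possibly depending on the past. The agent draws a model $f_t$, plays $a_t=a_{f_t}(x_t)$, and observes $r_t=f_*(z_t)+\epsilon_t$, where $z_t=(x_t,a_t)$. We write
\[
\reg_t=\max_af_*(x_t,a)-f_*(z_t),\qquad \Regret(T)=\sum_{t=1}^T\reg_t .
\]
Let $\EE_t$ denote expectation given everything determined before $f_t$ is drawn. Let $\cG_t$ be generated by everything determined before $\epsilon_t$ is drawn.

\begin{assumption}\label{ass:noise}
There are levels $\sigma_t\in[1/T,1]$ such that $\log\EE[\exp(y\epsilon_t)\mid\cG_t]\le\sigma_t^2y^2/8$ for all real $y$.
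\end{assumption}

This is the noise condition of \citet{li2025}, and it is in force throughout. Raising a level to $1/T$ preserves the condition, and doing so adds at most $1/T$ to $\Lambda=\sum_t\sigma_t^2$. The agent learns $\sigma_t$ together with $r_t$. The levels form a fixed sequence, except in Theorem~\ref{thm:pruned}.

\noindent\textbf{Complexity measures.}
The \emph{rank} $K\ge1$ is an upper bound, over all contexts $x$, on the dimension of the span of $\{(f-f_*)(x,\cdot):f\in\cF\}$. One may take $K$ to be the number of actions, the dimension of a linear class, or the embedding dimension of a linearly embeddable class \citep{zhang2022}.

The number $D\ge1$ is an upper bound on the \emph{generalized decoupling coefficient} of \citet{li2025} at all horizons up to $T$. That is, for all $n\le T$, all pairs $z_j$, models $f_j\in\cF$, weights $\beta_j\in(0,T^2]$ and $\gamma>0$,
\begin{equation}\label{eq:dc}
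\sum_{j=1}^n(f_j-f_*)(z_j)\le\sum_{j=1}^n\frac{\gamma}{\beta_j}\Big(1+\sum_{i<j}\beta_i(f_j-f_*)(z_i)^2\Big)+\Big(1+\frac1{4\gamma}\Big)D .
\end{equation}
They show that the generalized eluder dimension is such a bound. For a linear class $f_\theta=\langle\theta,\phi\rangle$ in dimension $d$ with $\|\theta-\theta_*\|_2\|\phi\|_2\le\kappa$, their elliptical potential argument (their Appendix A.1) gives \eqref{eq:dc} with $D=2d\log(1+\kappa^2T^3/d)$. We only consider linear classes with $\kappa$ polynomial in $d$.

\subsection{Feel-Good Thompson Sampling}

We use the uniform prior on $\cF$. Given nonnegative weights $(\eta_t)$ and $(\lambda_t)$, the two posteriors are
\begin{align}
\text{Type A:}\qquad p_t(f)&\propto\exp\Big(-\sum_{s<t}\eta_s(r_s-f(z_s))^2+\sum_{s<t}\lambda_s\max_af(x_s,a)\Big),\label{eq:A}\\
\text{Type B:}\qquad p_t(f)&\propto\exp\Big(-\sum_{s<t}\eta_s(r_s-f(z_s))^2+\lambda_t\max_af(x_t,a)\Big).\label{eq:B}
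\end{align}
A \emph{schedule} is any pair of such sequences fixed before the interaction. It may depend on $T$, on $\cF$ and on all of $\sigma_1,\dots,\sigma_T$. \VA{} is Type B with a schedule satisfying $\eta_t\le\sigma_t^{-2}$.

\section{Pruned Feel-Good Thompson Sampling}

Algorithm~\ref{alg:pruned} runs Type A inside a shrinking least-squares confidence set.

\begin{algorithm}[ht]
\caption{\PR}\label{alg:pruned}
\begin{algorithmic}[1]
\STATE Given $K$ and $L$, initialize $\cF_1=\cF$.
\FOR{$t=1$ \TO $T$}
\STATE Set $j_t=\lfloor\log_4(1+(K/L)\sum_{s<t}\sigma_s^2)\rfloor$, $\lambda_t=2^{-j_t}$ and $\tau_t=\min\{s:j_s=j_t\}$.
\STATE Receive $x_t$ and draw $f_t$ from
\[
p_t(f)\propto\ind[f\in\cF_t]\exp\Big(\sum_{s=\tau_t}^{t-1}\big[-\sigma_s^{-2}(r_s-f(z_s))^2+\lambda_t\max_af(x_s,a)\big]\Big).
\]
\STATE Play $a_t=a_{f_t}(x_t)$, then observe $r_t$ and $\sigma_t$.
\STATE With $Q_t(f)=\sum_{s=1}^t\sigma_s^{-2}(r_s-f(z_s))^2$, set $\cF_{t+1}=\{f\in\cF_t:Q_t(f)\le\min_{g\in\cF_t}Q_t(g)+L\}$.
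\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Posterior distribution.}
The deletion rule ignores the bonus, so no amount of optimism can bring back a deleted model. The restarts at the times $\tau_t$ are a doubling trick that removes the need to know $\Lambda$. The set $\cF_t$ is never reset.

\section{Main Results}

The following quantity replaces $KT$ in the regret of Type A.

\begin{definition}[Effective horizon]
For noise levels $\sigma_1,\dots,\sigma_T$, let
\[
V_{K,D}=\inf_{\rho>0}\Big\{\rho DT+K\sum_{t=1}^T\min\{1,\sigma_t^2/\rho\}^2\Big\}.
\]
\end{definition}

Bounding $\min\{1,y\}^2$ by $1$, $y$ or $y^2$ and optimizing over $\rho$ gives
\begin{equation}\label{eq:V}
V_{K,D}\le\min\Big\{KT,\ \ 2\sqrt{KD\Lambda T},\ \ 2(DT)^{2/3}\Big(K\sum_t\sigma_t^4\Big)^{1/3}\Big\}.
\end{equation}

\begin{theorem}[Upper bound for Type A]\label{thm:upper}
Suppose $K\le D$, increasing $D$ if necessary. Type A with $\eta_t=\sigma_t^{-2}$ and $\lambda_t=\lambda\in(0,1]$ satisfies
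\[
\EE[\Regret(T)]\lesssim L/\lambda+\lambda V_{K,D}+D .
\]
The choice $\lambda=\min\{1,\sqrt{L/V_{K,D}}\}$ gives $\EE[\Regret(T)]\lesssim\sqrt{LV_{K,D}}+L+D$.
\end{theorem}

\begin{theorem}[Lower bound for Type A]\label{thm:lower}
Let the integers $k,m,d$ satisfy $1\le k\le d/2$ and $6\log(8dT)\le m\le d\le T$. There is a finite linear class $\cF_{k,m,d}$ in dimension $m+d+2$, with $k+1$ actions, $L=\Theta(m)$ and $D=\cO(d\log T)$, that has the following property. Take any list of $T$ noise levels in $[1/T,m^{-3/2}]$ such that
\[
R_0:=\frac{\sqrt{mV_{k,d}}}{\log T}\ge Cdm .
\]
Then there are an ordering of the list and independent Gaussian noise satisfying Assumption~\ref{ass:noise} such that, for every schedule, some adaptive choice of contexts forces Type A to have $\EE[\Regret(T)]\ge cR_0$.
\end{theorem}

\begin{remark}
On this class $V_{K,D}\lesssim V_{k,d}\log T$, and $L+D\lesssim R_0$. Hence the two theorems agree up to a factor $\cO(\log^{3/2}T)$. In this worst-case sense, inverse-variance weights with a constant bonus weight are a nearly optimal schedule. The condition $R_0\ge Cdm$ only asks that the horizon be long enough for the given noise.
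\end{remark}

\begin{corollary}[Linear classes]\label{cor:linear}
For a finite linear class in dimension $\cO(d)$ with $\log|\cF|=\tilde\cO(d)$, tuned Type A has expected regret $\tilde\cO(d\sigma^{2/3}\sqrt T+d)$ if $\sigma_t\equiv\sigma$, and $\tilde\cO(d(\Lambda T)^{1/4}+d)$ in general. Conversely, if $6\log(8dT)\le d\le T$, there is such a class on which every schedule can be forced to have expected regret at least
\begin{itemize}
\item[(a)] $c\,d\sigma^{2/3}\sqrt T/\log T$ for $\sigma_t\equiv\sigma$, whenever $(Cd\log T/\sqrt T)^{3/2}\le\sigma\le d^{-3/2}$;
\item[(b)] $c\,d(\Lambda T)^{1/4}/\log T$ for a fixed sequence of levels with $\sum_t\sigma_t^2\le\Lambda$, whenever $(Cd\log T)^4/T\le\Lambda\le T/d^6$.
\end{itemize}
\end{corollary}

Pruning removes the polynomial dependence on $T$.

\begin{theorem}[Upper bound for \PR]\label{thm:pruned}
Let the environment choose the levels adaptively, with $\sum_t\sigma_t^2\le\Lambda$ almost surely for a number $\Lambda$ unknown to the agent.
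\begin{itemize}
\item[(a)] If each $\sigma_t$ is chosen before $f_t$ is drawn, then \PR{} satisfies
\[
\EE[\Regret(T)]\lesssim\sqrt{K\Lambda L}+DL .
\]
\item[(b)] Even if $\sigma_t$ is chosen after seeing $a_t$, \PR{} run with $j_t\equiv0$ satisfies
\[
\EE[\Regret(T)]\lesssim\sqrt{D\Lambda L}+D+L .
\]
\end{itemize}
\end{theorem}

\begin{remark}
Part (a) has the form of the bound of \citet{jia2024}. It allows infinitely many actions and arbitrary levels disclosed at the end of the round. It does not contain their result, because the variance of bounded noise can be smaller than its subgaussian norm. Part (b) recovers the bound of \VA{} up to logarithms and an additive $L$. It needs neither $D$ nor advance notice of $\sigma_t$, and it permits action-dependent noise.
\end{remark}

The improvement in part (a) is not available to \VA, whatever bonus weights it uses.

\begin{proposition}[Lower bound for \VA]\label{prop:B}
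Consider the two-action class $\cF_{1,m,d}$ with independent $N(0,\sigma^2/4)$ noise, where $64d/T\le m\sigma^2\le1/4$. For every schedule with $\eta_t\le\sigma^{-2}$, some fixed sequence of contexts forces Type B to have $\EE[\Regret(T)]\ge\sigma\sqrt{dmT}/80$.
\end{proposition}

On the same class, \PR{} has regret $\cO(\sigma\sqrt{mT}+dm\log T)$. This is smaller by a factor of order $\sqrt d$ once $\sigma^2T\ge d^2m\log^2T$.

The upper bounds are proved in Appendix~\ref{app:upper}, and the lower bounds and the corollary in Appendix~\ref{app:lower}.

\section{Overview of Proof}

We use the following shorthand, where $\Delta L$, $\LS$ and $\FG$ are as in \citet{li2025}:
\begin{gather*}
\Delta L_t(f)=(r_t-f(z_t))^2-(r_t-f_*(z_t))^2,\qquad \LS_t(f)=(f-f_*)(z_t)^2,\\
\FG_t(f)=\max_af(x_t,a)-\max_af_*(x_t,a),\qquad \BE_t=(f_t-f_*)(z_t).
\end{gather*}
Since $a_t$ is greedy for $f_t$, we have $\FG_t(f_t)=\BE_t-\reg_t$.

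\subsection{How the Cumulative Bonus Revives Refuted Models}

The following informal calculation explains the exponents. Take $\eta=\sigma^{-2}$ and a constant $\lambda$, and ignore logarithms. A model that overestimates an action by $\delta$ loses about $\delta^2/\sigma^2$ in log-weight when that action is tried. The environment now shows contexts on which this model is optimistic by a constant. The model is too unlikely to be drawn, so its claim is not tested, yet it collects a bonus of order $\lambda$ per round. After $\delta^2/(\lambda\sigma^2)$ rounds it is almost plausible again. The environment returns to the first context, and within $1/(\lambda\delta)$ further rounds the agent repeats its mistake.

The two phases have equal length when $\delta=\sigma^{2/3}$. The regret is then $\lambda\sigma^{4/3}$ per round. A small $\lambda$ costs $1/\lambda$ through insufficient exploration, so the best compromise is $\sigma^{2/3}\sqrt T$. If only the total variance is constrained, the first phase can be noiseless. With $\delta$ constant, $M$ mistakes then use $T=M/(\lambda\sigma^2)$ rounds and $\Lambda=M\sigma^2/\lambda$ variance. Thus $M=\lambda\sqrt{\Lambda T}$, and the compromise is $(\Lambda T)^{1/4}$.

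A schedule could try to prevent revival by increasing $\eta_t$. Then noise alone can push $f_*$ far below a competitor, and $f_*$ needs the same bonus to recover. The formal proof is a case analysis built on this observation: a schedule that can rescue the true model can also revive a false one.

\subsection{Highlight of Proof Techniques}

\noindent\textbf{Technique 1: A bonus that pays for its own fluctuation.}
Applying Hoeffding's lemma to the bonus costs $\lambda T$ in regret. We instead use $\FG_t(f_t)=\BE_t-\reg_t$ to obtain
\[
e^{\lambda\FG_t(f_t)}-1\le2\lambda\BE_t^+-\tfrac\lambda2\reg_t .
\]
This self-bounding step is in the spirit of small-loss analyses such as that of \citet{neu2024}.

\noindent\textbf{Technique 2: Decoupling with clipped errors.}
As \citet{li2025} observe, with $\eta_t=\sigma_t^{-2}$ the potential does not decrease in proportion to $\eta_t\LS_t$. It does decrease in proportion to $\min\{1,\eta_t\LS_t\}$. Clipping destroys low rank, so the usual decoupling inequality does not apply. The next lemma shows that it survives up to a constant.

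\begin{lemma}\label{lem:clip}
Let $M$ be a real $\cF\times\cF$ matrix of rank at most $K$, and let $f,g$ be independent draws from a distribution on $\cF$. Then
\[
\EE\min\{1,M(f,f)^+\}\le6\sqrt{K\,\EE\min\{1,M(f,g)^2\}} .
\]
\end{lemma}

\noindent\textbf{Technique 3: A budget for revivals.}
No model can collect more than $\lambda T$ in bonus. Hence, with high probability, every sampled model has weighted squared error $\cO(L+\lambda T)$ on the past. By \eqref{eq:dc}, errors larger than $\sigma_t^2/\rho$ then cost about $\lambda\rho DT$ in total. By Lemma~\ref{lem:clip}, the smaller errors cost about $\lambda K\sum_t\min\{1,\sigma_t^2/\rho\}^2$. These are the two terms of $\lambda V_{K,D}$. Pruning reduces the budget from $L+\lambda T$ to $L$.

\section{Conclusion}

The cumulative feel-good bonus benefits from small noise, but with exponent $2/3$ in $\sigma$, and no schedule improves this exponent. Deleting refuted models restores the linear dependence on $\sigma$ and gives a leading term that \VA{} cannot attain. Our lower bound for Type A uses adaptive contexts, a uniform prior on a finite class, and noise levels of at most $m^{-3/2}$. We do not know the rate for i.i.d.\ contexts, or for a Gaussian prior on a full linear class. All results concern exact sampling, and we do not address its computational cost.

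\appendix

\section{Decoupling with Clipped Errors}

We apply the trace inequality used by \citet{russo2016} to a random submatrix, chosen so small that few of its rows contain a large entry.

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
Put $h(f)=\min\{1,M(f,f)^+\}$, $\mu=\EE h(f)$, $I=\EE\min\{1,M(f,g)^2\}$ and $y=\sqrt{KI}$. If $I=0$, then $M$ vanishes on all pairs from the support, and $\mu=0$. Otherwise let $n=\lceil\sqrt{K/I}\rceil$, so that $(n-1)I\le y$ and $K/n\le y$.

Draw $g_1,\dots,g_n$ independently from the given distribution, and consider the matrix $(M(g_i,g_j))_{i,j\in[n]}$. Call row $i$ \emph{bad} if $|M(g_i,g_j)|>1$ for some $j\ne i$. A row is bad with probability at most $(n-1)I\le y$. Set to zero the bad rows and the rows with $h(g_i)=0$. Multiply each remaining row by $h(g_i)/M(g_i,g_i)\in(0,1]$. The resulting matrix $N$ has rank at most $K$. By the Cauchy--Schwarz inequality and $\EE h^2\le\mu$,
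\[
\EE N_{ii}=\mu-\EE\big[h(g_i)\ind[\text{row $i$ is bad}]\big]\ge\mu-\sqrt{\mu y} .
\]
For $i\ne j$ we have $N_{ij}^2\le\min\{1,M(g_i,g_j)^2\}$, so $\EE\|N\|_F^2\le n\mu+n^2I$. The trace of $N$ is at most the sum of its singular values, which is at most $\sqrt K\|N\|_F$. Taking expectations and dividing by $n$, we obtain
\[
\mu-\sqrt{\mu y}\le\sqrt{K\mu/n+KI}\le\sqrt{\mu y}+y .
\]
Solving this quadratic inequality in $\sqrt\mu$ gives $\mu\le(1+\sqrt2)^2y\le6y$.
\end{proof}

\section{Proof of the Upper Bounds}\label{app:upper}

In this section $\eta_t=\sigma_t^{-2}$. We need three lemmas, which are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:step}
Suppose $f_t\sim p_t$, where $p_t$ and $\lambda_t\in(0,1]$ are determined before the draw. Define
\[
X_t=\log\EE_{f\sim p_t}\exp\big(-\eta_t\Delta L_t(f)+\lambda_t\FG_t(f)\big).
\]
Then
\begin{equation}\label{eq:step1}
\EE_t[\reg_t]\le-\frac2{\lambda_t}\EE_t[X_t]+4\EE_t[\BE_t^+].
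\end{equation}
If $\sigma_t$ and a threshold $b_t\ge\sigma_t$ are also determined before the draw, then
\begin{equation}\label{eq:step2}
\EE_t[\reg_t]\le-\frac2{\lambda_t}\EE_t[X_t]+504\lambda_tKb_t^2+4\EE_t\big[\BE_t\ind[\BE_t>b_t]\big].
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:conc}
There is an event $\cE$ of probability at least $1-1/T$ on which, for all $f\in\cF$ and $t\le T$,
\[
\sum_{s\le t}\eta_s\LS_s(f)\le2\sum_{s\le t}\eta_s\Delta L_s(f)+2L .
\]
\end{lemma}

\begin{lemma}\label{lem:large}
On any sample path where $1+\sum_{s<t}\eta_s\LS_s(f_t)\le B$ for all $t$, we have, for every $\rho>0$,
\[
\sum_t\BE_t\ind[\BE_t>\sigma_t^2/\rho]\le(2+\rho B)D\qquad\text{and}\qquad\sum_t\BE_t^+\le\sqrt{B\Lambda D}+D .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $\lambda T\ge L$, since otherwise $\Regret(T)\le T<L/\lambda$. Let
\[
w_t(f)=\exp\Big(\sum_{s<t}[-\eta_s\Delta L_s(f)+\lambda\FG_s(f)]\Big),\qquad W_t=\sum_{f\in\cF}w_t(f).
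\]
Then $p_t=w_t/W_t$, $W_1=|\cF|$ and $W_t\ge w_t(f_*)=1$. Since $X_t=\log(W_{t+1}/W_t)$, we have $\sum_tX_t\ge-L$.

By a union bound, with probability at least $1-1/T$ every draw satisfies $p_t(f_t)\ge1/(|\cF|T^2)\ge e^{-2L}$. Because $p_t\le w_t$ and $\FG_s\le1$, this implies $\sum_{s<t}\eta_s\Delta L_s(f_t)\le\lambda T+2L$. Together with Lemma~\ref{lem:conc}, we obtain, with probability at least $1-2/T$,
\begin{equation}\label{eq:radius}
1+\sum_{s<t}\eta_s\LS_s(f_t)\le1+2\lambda T+6L\le9\lambda T\qquad\text{for all }t.
\end{equation}

Fix $\rho>0$. Put $y_t=\min\{1,\sigma_t^2/\rho\}$ and $b_t=\max\{\sigma_t,y_t\}$. Since $\BE_t\le1$, the inequality $\BE_t>b_t$ implies $\BE_t>\sigma_t^2/\rho$. Also $b_t^2\le\rho+y_t^2$, because either $\sigma_t^2\le\rho$ or $b_t=y_t=1$. Summing \eqref{eq:step2} gives
\begin{align*}
\EE[\Regret(T)]&\le\frac{2L}\lambda+504\lambda K\Big(\rho T+\sum_ty_t^2\Big)+4(2+9\rho\lambda T)D+8\\
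&\lesssim\frac L\lambda+\lambda\Big(\rho DT+K\sum_ty_t^2\Big)+D .
\end{align*}
The first inequality uses Lemma~\ref{lem:large} on the event \eqref{eq:radius}, and bounds the sum of large errors by $T$ off that event. The second uses $K\le D$. The algorithm does not depend on $\rho$, so we may take the infimum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pruned}]
On $\cE$ we have $Q_t(f_*)-Q_t(g)=-\sum_{s\le t}\eta_s\Delta L_s(g)\le L$ for all $g$ and $t$, so $f_*$ is never deleted. Each $f\in\cF_t$ then satisfies $\sum_{s<t}\eta_s\Delta L_s(f)\le L$, and hence $\sum_{s<t}\eta_s\LS_s(f)\le4L$. Thus Lemma~\ref{lem:large} applies on $\cE$ with $B=5L$.

Epoch $j$ consists of the rounds with $j_t=j$. Call round $t$ \emph{regular} if $f_*\in\cF_t$ and $j_{t+1}=j_t$. In both parts of the theorem, this is determined before $f_t$ is drawn. The regular rounds form an initial segment of each epoch. Define
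\[
W_t=\sum_{f\in\cF_t}\exp\Big(\sum_{s=\tau_t}^{t-1}[-\eta_s\Delta L_s(f)+\lambda_t\FG_s(f)]\Big).
\]
At the start of an epoch $W_t\le|\cF|$. In a regular round $e^{X_t}W_t\ge\max\{1,W_{t+1}\}$, because $f_*\in\cF_t$ and $\cF_{t+1}\subseteq\cF_t$. Therefore the sum of $X_t$ over the regular rounds of each epoch is at least $-L$.

(a) All epoch indices are at most $J=\lfloor\log_4(1+K\Lambda/L)\rfloor$. The regular rounds of epoch $j$ satisfy $K\sum\sigma_t^2\le4^{j+1}L$. On $\cE$ at most $J$ rounds are not regular. Sum \eqref{eq:step2} over the regular rounds with $b_t=\sigma_t\ge\sigma_t^2$, and apply Lemma~\ref{lem:large} with $\rho=1$. The complement of $\cE$ contributes at most $5$, so
\[
\EE[\Regret(T)]\le\sum_{j=0}^J\big(2^{j+1}L+504\cdot2^{-j}4^{j+1}L\big)+4(2+5L)D+J+5\lesssim2^JL+DL .
\]
The claim follows from $2^JL\le L+\sqrt{K\Lambda L}$.

(b) There is a single epoch, with $\lambda_t=1$. Summing \eqref{eq:step1} over the regular rounds and using the second bound of Lemma~\ref{lem:large} gives $\EE[\Regret(T)]\le2L+4(\sqrt{5L\Lambda D}+D)+5$.
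\end{proof}

\section{Proof of Lemmas in Appendix~\ref{app:upper}}\label{app:lemmas}

Since $-\Delta L_t(f)=-\LS_t(f)+2\epsilon_t(f-f_*)(z_t)$ and $\eta_t=\sigma_t^{-2}$ is $\cG_t$-measurable, Assumption~\ref{ass:noise} gives, for each fixed $f$,
\begin{equation}\label{eq:mgf}
\EE\big[e^{-\eta_t\Delta L_t(f)}\mid\cG_t\big]\le e^{-\eta_t\LS_t(f)/2}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $\lambda=\lambda_t$ and $I_t=\EE_t\EE_{f\sim p_t}\min\{1,\eta_t\LS_t(f)\}$, where $f$ is independent of $f_t$. Then
\begin{align*}
\EE_t[X_t]&\le\EE_t\EE_{f\sim p_t}\big[e^{\lambda\FG_t(f)-\eta_t\LS_t(f)/2}-1\big]\\
&=\EE_{f\sim p_t}\big[e^{\lambda\FG_t(f)}-1\big]-\EE_t\EE_{f\sim p_t}\big[e^{\lambda\FG_t(f)}(1-e^{-\eta_t\LS_t(f)/2})\big]\\
&\le\EE_t\big[e^{\lambda\FG_t(f_t)}-1\big]-I_t/7 .
\end{align*}
The first inequality uses $\log y\le y-1$ and \eqref{eq:mgf}. The last uses $\lambda\FG_t\ge-1$, the bound $1-e^{-y/2}\ge(1-e^{-1/2})\min\{1,y\}$ for $y\ge0$, and $e^{-1}(1-e^{-1/2})>1/7$.

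For $u\ge1\ge v$ we have $uv-1\le(u-1)+(v-1)$. On $[0,1]$ we have $e^y-1\le2y$ and $e^{-y}-1\le-y/2$. Hence
\[
e^{\lambda\FG_t(f_t)}-1\le e^{\lambda\BE_t^+}e^{-\lambda\reg_t}-1\le2\lambda\BE_t^+-\tfrac\lambda2\reg_t .
\]
Combining the two displays yields
\begin{equation}\label{eq:master}
\tfrac\lambda2\EE_t[\reg_t]\le-\EE_t[X_t]+2\lambda\EE_t[\BE_t^+]-I_t/7 ,
\end{equation}
and dropping $I_t$ proves \eqref{eq:step1}.

For \eqref{eq:step2}, apply Lemma~\ref{lem:clip} to $M(f,g)=(f-f_*)(x_t,a_g(x_t))/b_t$, which has rank at most $K$. Since $b_t\ge\sigma_t$, we have $\EE\min\{1,M(f,g)^2\}\le I_t$. By the AM--GM inequality,
\[
2\lambda\EE_t\min\{\BE_t^+,b_t\}\le12\lambda b_t\sqrt{KI_t}\le I_t/7+252\lambda^2Kb_t^2 .
\]
Substitute this and $\BE_t^+\le\min\{\BE_t^+,b_t\}+\BE_t\ind[\BE_t>b_t]$ into \eqref{eq:master}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
By \eqref{eq:mgf}, the process $\exp(\sum_{s\le t}\eta_s[\LS_s(f)/2-\Delta L_s(f)])$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever exceeds $e^L$ with probability at most $1/(|\cF|T)$. Take a union bound over $f$.
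\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:large}]
For a set $\mathcal I$ of rounds, apply \eqref{eq:dc} to the subsequence indexed by $\mathcal I$, with weights $\eta_t\le T^2$. Omitting rounds only decreases the inner sums, so
\[
\sum_{t\in\mathcal I}\BE_t\le\gamma B\sum_{t\in\mathcal I}\sigma_t^2+\Big(1+\frac1{4\gamma}\Big)D .
\]
For the first claim, take $\mathcal I=\{t:\BE_t>\sigma_t^2/\rho\}$ and $\gamma=1/(2\rho B)$. The first term on the right is then at most half of the left side. For the second claim, take $\mathcal I=\{t:\BE_t>0\}$ and $\gamma=\sqrt{D/(4B\Lambda)}$.
\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}

\subsection{The Function Class}

Fix $k,m,d$ as in Theorem~\ref{thm:lower}, and put $G=\log(8dT)\le m/6$. The actions are $0,1,\dots,k$. The class $\cF_{k,m,d}$ consists of $f_*$, a \emph{rival} $g_v$ for each $v\in\{\pm1\}^m$, and \emph{decoys} $h_1,\dots,h_d$. There are five kinds of contexts.
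\begin{itemize}[leftmargin=*]
\item $\mathsf{Null}$. Every model predicts $1/2$ for every action.
\item $\mathsf{Probe}(j,\sigma)$, for $j\in[m]$ and $\sigma\in(0,1]$. For every action, $g_v$ predicts $1/2+\sigma v_j/4$, and the other models predict $1/2$.
\item $\mathsf{Prize}(y)$, for $y\in(0,1/2]$. Every model predicts $1/2$ for action $0$. For the other actions, $f_*$ predicts $1/2+y$ and all other models predict $0$.
\item $\mathsf{Charge}(y_1,\dots,y_d)$, for $y_i\in[0,1]$. Every model predicts $1/2$ for action $0$. For the other actions, $h_i$ predicts $y_i$, while $f_*$ and the rivals predict $0$.
\item $\mathsf{Trap}(\cS,\delta)$, for $\delta\in(0,1/2]$ and a set $\cS$ of at most $k$ decoys, which are assigned distinct nonzero actions. Every model predicts $1/2$ for action $0$. Each decoy in $\cS$ predicts $1/2+\delta$ for its own action. All remaining predictions are $1/2-\delta$.
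\end{itemize}
Assign the parameters $(1,1,0,0)$ to $f_*$, $(1,0,v,0)$ to $g_v$ and $(1,0,0,e_i)$ to $h_i$, in $\mathbb R\times\mathbb R\times\mathbb R^m\times\mathbb R^d$. Every prediction above is linear in the parameter, with a feature vector in $[0,1]^{m+d+2}$. Hence we may take $K=k+1$ and $D=\cO(d\log T)$. Also $2^m\le|\cF|=1+2^m+d\le e^m$, so $L=\Theta(m)$. We will use the estimates
\begin{equation}\label{eq:numerics}
2^{-m}e^{m/2}\le e^{-G},\qquad 2e^{-2m}\le e^{-G},\qquad de^{-G}=\frac1{8T}.
\end{equation}
The \emph{weight} of a model is the right side of \eqref{eq:A} or \eqref{eq:B}.

\subsection{A Single Noise Scale}

\begin{lemma}\label{lem:scale}
Let $0<\sigma\sqrt m\le\delta\le1/2$ and $0<n\le T/2$. Let $R$ be an integer with
\[
dm\le R\le\frac1{40}\sqrt{m\min\Big\{\frac{kn\delta^2}G,\ \frac{dT\sigma^2}\delta\Big\}} .
\]
There is a set $\cT$ of at most $n$ rounds with the following property. If the noise is independent across rounds and is $N(0,\sigma^2/4)$ on $\cT$, then for every schedule some adaptive choice of contexts forces Type A to have $\EE[\Regret(T)]\ge R/28$.
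\end{lemma}

\begin{proof}
Define
\[
w=\Big\lceil\frac{GR}{m\delta}\Big\rceil,\qquad u=\Big\lfloor\frac d{2k}\Big\rfloor,\qquad q=\Big\lceil\frac{256\delta^2}{m\sigma^2}\Big\rceil,\qquad J=\Big\lceil\frac{2R}{d\delta}\Big\rceil .
\]
Note that $w\ge d$, $uk\ge d/4$ and $q\ge256$. Lay out $J$ consecutive blocks. Each block is a \emph{charging phase} of $qR$ rounds followed by a \emph{trap phase} of $4uw$ rounds. Let $\cT$ be the union of the trap phases. The blocks fit into the horizon, because
\[
|\cT|=4Juw\le4\cdot\frac{3R}{d\delta}\cdot\frac d{2k}\cdot\frac{2GR}{m\delta}\le n\le\frac T2,\qquad
JqR\le\frac{3R}{d\delta}\cdot\frac{257\delta^2}{m\sigma^2}\cdot R\le\frac T2 .
\]

Now fix a schedule. For $0\le t\le T-R$, let $A_t$ be the sum of the $R$ smallest values among $\lambda_{t+1},\dots,\lambda_T$. Thus $A_t\ge A_0$. For $t\le T$, let $H_t$ be the largest sum of $\eta_s$ over at most $m$ rounds of $\cT\cap[t]$. We distinguish three cases. Every context that is not specified is $\mathsf{Null}$.

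\medskip\noindent\textbf{Case 1: $A_0\le m$.}
Present $\mathsf{Prize}(1/2)$ in the $R$ rounds that attain $A_0$. Until $f_*$ is drawn in one of them, all models agree on every action played. During this time the weight of $f_*$ is at most $e^{m/2}$ times that of each rival. By \eqref{eq:numerics}, $f_*$ is drawn with probability at most $e^{-G}$ per round. So with probability at least $7/8$ action $0$ is played in all $R$ rounds, and the expected regret is at least $7R/16$.

\medskip\noindent\textbf{Case 2: $A_0>m$, and $\sigma^2H_t\ge16A_t$ for some $t\le T-R$.}
Let $s_1,s_2,\dots$ be the at most $m$ rounds that attain $H_t$. Present $\mathsf{Probe}(j,\sigma)$ in round $s_j$, and write $\epsilon_{s_j}=\sigma\xi_j/2$ with $\xi_j$ independent standard Gaussians. After round $t$, the largest log-ratio of a rival's weight to that of $f_*$ is
\[
Z=\sum_j\Big(\frac14\big|\eta_{s_j}\sigma^2\xi_j+\lambda_{s_j}\sigma\big|-\frac{\eta_{s_j}\sigma^2}{16}\Big).
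\]
Shifting a centered Gaussian makes its absolute value stochastically larger. By independence, $Z$ stochastically dominates $\sigma^2H_t(Y/4-1/16)$, where $Y=\sum_j\eta_{s_j}|\xi_j|/H_t$. We have $\EE Y=\sqrt{2/\pi}$ and $\EE Y^2\le1$. The Paley--Zygmund inequality gives $\PP(Y\ge1/2)\ge(\sqrt{2/\pi}-1/2)^2>1/12$. Hence $Z\ge\sigma^2H_t/16\ge A_t$ with probability at least $1/12$.

Present $\mathsf{Prize}(1/2)$ in the $R$ rounds that attain $A_t$. If $Z\ge A_t$, then until $f_*$ is first drawn in one of them, it is drawn with probability at most $e^{A_t/2-A_t}\le e^{-m/2}\le e^{-G}$ per round. The expected regret is therefore at least $\frac1{12}\cdot\frac78\cdot\frac R2\ge R/28$.

\medskip\noindent\textbf{Case 3: $A_0>m$, and $\sigma^2H_t<16A_t$ for all $t\le T-R$.}
We use only $\mathsf{Null}$, $\mathsf{Charge}$ and $\mathsf{Trap}$ contexts, on which the rivals agree with $f_*$. Let $\ell_i$ be the current log-ratio of the weight of $h_i$ to the total weight of $f_*$ and the rivals. Then $h_i$ is drawn with probability at most $e^{\ell_i}$. Initially $\ell_i=-\log(1+2^m)\in[-m,-G]$. Call $h_i$ \emph{ready} if $\ell_i\ge-G$. We describe the strategy up to the first \emph{failure}, as defined below. After a failure all contexts are $\mathsf{Null}$.

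\smallskip\noindent\emph{Charging phases.}
In round $s$ present $\mathsf{Charge}(y_1,\dots,y_d)$, where $y_i=0$ if $h_i$ is ready, and otherwise
\[
y_i=\tfrac12+\min\{\tfrac12,\ (-G-\ell_i)/\lambda_s\}.
\]
The ratio is read as $+\infty$ if $\lambda_s=0$. The round is a failure if a decoy that is not ready is drawn, which has probability at most $de^{-G}=1/(8T)$. Otherwise action $0$ is played. Then $\ell_i$ is unchanged for ready decoys, and becomes $\min\{\ell_i+\lambda_s/2,-G\}$ for the others.

\smallskip\noindent\emph{Trap phases.}
In a trap phase that ends at time $t$, call round $s$ \emph{usable} if $\lambda_s\ge m/R$ and $\eta_s\le H_t/m$. We maintain a set $\cS$ of decoys, initially empty and carried across blocks. At the start of a usable round, remove from $\cS$ the decoys that are not ready. Then add ready decoys until $|\cS|=k$ or none are left, and present $\mathsf{Trap}(\cS,\delta)$. The round is a failure if $|\epsilon_s|>\delta$, which has probability at most $2e^{-2\delta^2/\sigma^2}\le2e^{-2m}\le1/(8T)$.

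A draw from $\cS$ in such a round is a \emph{hit}, and it costs regret $\delta$. In a usable round without failure, each member of $\cS$ gains $\lambda_s\delta\ge m\delta/R$ in $\ell_i$. A member that is hit also loses $\eta_s(4\delta^2-4\delta\epsilon_s)\in[0,8\delta^2\eta_s]$. No other $\ell_i$ changes. In particular, whenever a trap is presented, all decoys outside $\cS$ have $\ell_i\le-G$.

By a union bound, no failure occurs with probability at least $7/8$.

\smallskip\noindent\emph{Step 1: without failure, all decoys are ready at the start of every trap phase.}
The first charging phase offers each decoy a total gain of at least $qA_0/2\ge m$, which suffices. Suppose all decoys are ready at the start of a trap phase that ends at time $t$ and is followed by another block, so that $t\le T-R$. Only ready decoys can be hit. Hence at time $t$,
\[
\ell_i\ge-G-\frac{8\delta^2H_t}m\ge-G-\frac{128\delta^2A_t}{m\sigma^2}\ge-G-\frac{qA_t}2 .
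\]
The next $qR$ values of $\lambda_s$ sum to at least $qA_t$, so the next charging phase makes every decoy ready.

\smallskip\noindent\emph{Step 2: at least $J/2$ trap phases contain at least $2uw$ usable rounds.}
A trap phase ending at time $t$ has fewer than $m\le uw$ rounds with $\eta_s>H_t/m$, by the definition of $H_t$. Since $A_0>m$, fewer than $R$ rounds in the whole horizon have $\lambda_s<m/R$. So at most $R/(uw)\le R/d\le J/2$ phases contain more than $uw$ rounds of the latter kind. Every other phase has at least $2uw$ usable rounds.

\smallskip\noindent\emph{Step 3: counting hits.}
Call a round \emph{hot} if a trap is presented and some member of $\cS$ has $\ell_i\ge0$. This is determined before the draw, and a hot round produces a hit with probability at least $1/(2+de^{-G})\ge1/3$. Thus the total numbers of hot rounds and hits satisfy $\EE N_{\rm hot}\le3\EE N_{\rm hit}$.

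Suppose no failure occurs, and consider a phase from Step 2. We claim that its number of hits plus its number of hot rounds is at least $d/4$. If $|\cS|<k$ when some trap of the phase is presented, then more than $d-k\ge d/2$ decoys are not ready. By Step 1, each of them was hit in this phase, and the claim holds. Otherwise, form $u$ disjoint windows of $2w$ consecutive usable rounds, and consider the $k$ members of $\cS$ in the first round of a window. If all of them are hit during the window, it contains $k$ hits. If one is not hit, it stays in $\cS$ and gains at least $wm\delta/R\ge G$ in the first $w$ rounds, so the last $w\ge k$ rounds are hot. The windows together contribute at least $uk\ge d/4$, which proves the claim.

Consequently $N_{\rm hit}+N_{\rm hot}\ge Jd/8\ge R/(4\delta)$ with probability at least $7/8$, and
\[
\EE[\Regret(T)]\ge\delta\,\EE N_{\rm hit}\ge\frac\delta4\cdot\frac78\cdot\frac R{4\delta}\ge\frac R{28}.\qedhere
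\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:linear}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By continuity there is $\rho>0$ such that
\[
\rho dT=k\sum_t\min\{1,\sigma_t^2/\rho\}^2=:U,
\]
and then $V_{k,d}\le2U$. Split the levels into at most $P=1+\log_2T$ dyadic ranges $[\sigma,2\sigma)$. Some range contributes at least $U/P$ to $U$. Let $\sigma$ be its left endpoint, and let $n\le T/2$ be half the number of levels in it. With $\delta_0=\frac12\min\{1,\sigma^2/\rho\}$, each level in this range satisfies $\min\{1,\sigma_t^2/\rho\}\le8\delta_0$. Therefore
\[
kn\delta_0^2\ge\frac U{128P},\qquad\frac{dT\sigma^2}{\delta_0}\ge2\rho dT=2U .
\]
The number $\delta=\min\{1/2,(dT\sigma^2/(kn))^{1/3}\}$ maximizes $\min\{kn\delta^2,dT\sigma^2/\delta\}$ over $(0,1/2]$. Comparing with $\delta_0$, this maximum is at least $V_{k,d}/(256P)$. Since $kn\le dT$ and $\sigma\le m^{-3/2}$, we also have $\delta\ge\min\{1/2,\sigma^{2/3}\}=\sigma^{2/3}\ge\sigma\sqrt m$.

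Take $R=\lfloor\frac1{640}\sqrt{mV_{k,d}/(PG)}\rfloor$. Because $PG\lesssim\log^2T$, a sufficiently large $C$ ensures $R\ge dm$ and $R\gtrsim R_0$. Lemma~\ref{lem:scale} supplies a set $\cT$ of at most $n$ rounds. Order the list so that these rounds receive levels from the chosen range. Use noise $N(0,\sigma^2/4)$ on $\cT$ and $N(0,\sigma_t^2/4)$ elsewhere. Assumption~\ref{ass:noise} holds, and the lemma gives the result.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
The upper bounds follow from Theorem~\ref{thm:upper} and \eqref{eq:V}, since $K,D,L=\tilde\cO(d)$. For the lower bounds, apply Theorem~\ref{thm:lower} with $m=d$ and $k=\lfloor d/2\rfloor$.

In (a), considering $\rho\ge\sigma^{4/3}$ and $\rho<\sigma^{4/3}$ separately gives $V_{k,d}\ge kT\sigma^{4/3}$.

In (b), use $n=\lfloor\sqrt{\Lambda T}/2\rfloor$ levels equal to $\sigma=(\Lambda/T)^{1/4}$, and let the others equal $1/T$. The total variance is at most $\Lambda/2+1/T\le\Lambda$. Considering $\rho\ge\sigma^2$ and $\rho<\sigma^2$ separately gives $V_{k,d}\ge\min\{\sigma^2dT,kn\}\gtrsim d\sqrt{\Lambda T}$.

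In both cases the stated ranges ensure $1/T\le\sigma\le d^{-3/2}$ and the required lower bound on $R_0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:B}}

\begin{proof}
Put $S=\sigma\sqrt{dmT}$ and $\bar\lambda=mT/S=S/(d\sigma^2)$. The assumptions give $T\ge256d$ and $8d\le S\le T/4$, so $\bar\lambda\ge4m$. Unspecified contexts are again $\mathsf{Null}$.

Suppose that at least $T/2$ rounds have $\lambda_t\le\bar\lambda$. Present $\mathsf{Prize}(m/(2\bar\lambda))$ in these rounds. Until $f_*$ is drawn in one of them, its weight is at most $e^{m/2}$ times that of each rival. By \eqref{eq:numerics}, with probability at least $7/8$ it is drawn in none of them. The expected regret is at least $\frac78\cdot\frac T2\cdot\frac m{2\bar\lambda}=7S/32$.

Otherwise at least $T/2$ rounds have $\lambda_t>\bar\lambda$. Let $n=\lfloor S/(8d)\rfloor\ge S/(16d)$, so that $dn\le T/2$. Reserve $n$ of these rounds for each decoy $h_i$, and present $\mathsf{Trap}(\{h_i\},1/2)$ in them. Each noise term exceeds $1/2$ in absolute value with probability at most $2e^{-1/(2\sigma^2)}\le2e^{-2m}\le1/(8T)$. So at any reserved round, with probability at least $7/8$, all earlier noise terms lie in $[-1/2,1/2]$.

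On this event, each earlier hit has lowered the log-weight of the decoy concerned, relative to $f_*$, by an amount in $[0,2\sigma^{-2}]$. The current decoy therefore has relative weight at least
\[
\exp(\bar\lambda/2-2n\sigma^{-2})\ge e^{\bar\lambda/4}\ge e^m\ge|\cF|,
\]
and every other model has relative weight at most $1$. The current decoy is thus drawn with probability at least $1/2$, at a cost of $1/2$. The expected regret is at least $\frac78\cdot\frac{dn}4\ge7S/512\ge S/80$.
\end{proof}

\end{document}
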